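# Worst-Case Offline Reinforcement Learning without Realizability: The Price of an Unknown Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of worst-case offline reinforcement learning (RL) when the learner has a finite policy class $\Pi$ and *no* value or weight functions. The existing guarantee assumes realizability in the truncated environment, which can disclose the data support up to a short list. Without this help, the number of transitions needed to compete with one covered policy of $\Pi$ is, up to universal constants,
$$\frac{CH\ln|\Pi|}{\epsilon^2}+\frac{CHN}{\epsilon}\min\left\{1,\frac{\varrho}{\ln(e+N/\ln|\Pi|)}\right\}.$$
Here $H$ is the horizon, $C$ bounds the policy's truncated weight function, $N$ bounds the number of state-action pairs it visits, and $\varrho\le H$ measures how often it returns to a pair. Policies may have memory. Learning is thus possible while almost all of the support is unseen, and revisits remove this saving at a sharp rate. The method maximizes a lower confidence bound that is valid for every environment and data distribution.

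## 1 Introduction

Offline RL learns a policy from a fixed batch of transitions. When a policy leaves the support of the data distribution, its value is not identified. Miyaguchi (2024) therefore proposed to maximize the *worst-case policy value* $\tilde J$, which pays nothing once the support is left, and gave an $O(\epsilon^{-2})$ sample complexity bound for arbitrary supports.

However, $\tilde J$ depends on the true support, which the learner does not know. That bound assumes that small function classes contain the value, advantage and weight functions of the truncated environment, and these functions encode the support. For example, if rewards are positive, the truncated optimal action value vanishes exactly off the support. We ask: *what does worst-case offline RL cost when the support must be inferred from the data?*

The usual remedy is to truncate at the empirical support. This requires seeing most of the pairs that a policy visits, which turns out to be more than necessary. We have two main results.

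i) We develop *extrapolated replay*, a lower confidence bound on $\tilde J$ whose validity needs neither coverage nor realizability (Theorem 6.1). Maximizing it competes with every covered policy of a given class, even when the data contain a vanishing fraction of that policy's pairs (Corollary 6.1).

ii) We prove a matching lower bound (Theorem 6.2). A cost of $CHN/(\epsilon\ln N)$ remains when the environment is fully known and only the data distribution is not. Revisits can multiply this cost until the logarithm disappears.

**Table 1: Assumptions and sample complexity bounds.** Values lie in $[0,1]$, and confidence parameters are omitted. The first row uses the notation of its source. In the last, $\kappa=\ln(e\lvert\Pi\rvert)$ and $\ell=\ln(e+N/\kappa)$.

| Method | Realizability | Coverage coefficient | Sample complexity |
|---|---|---|---|
| Miyaguchi (2024) | value, advantage, weights, policy | truncated, whole class | $B_{\rm all}^2\tilde C_\infty^2H^2\epsilon^{-2}\ln\mathcal N$ |
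| Li et al. (2024) | none | optimal policy | $CH\lvert\mathcal S\rvert\epsilon^{-2}$, up to logarithms |
| Corollary 6.2 | none | truncated, one policy | $\Theta(CH\kappa\epsilon^{-2}+CHN\epsilon^{-1}\min\{1,\varrho/\ell\})$ |

Sections 2 and 3 give the background, and Section 4 states the problem. Section 5 constructs an extrapolation rule that never overshoots. Section 6 presents the method and both bounds, and Section 7 lists the limitations. Full proofs are in the appendices.

## 2 Related Work

Bounds that are independent of the state space need structure beyond coverage (Foster et al., 2022; Liu et al., 2026). In particular, Jia et al. (2024) show that evaluation without realizability is intractable on unbounded state spaces. Tabular pessimism needs no function class, but pays $|\mathcal S|\epsilon^{-2}$ however small $\Pi$ is (Rashidinejad et al., 2021; Li et al., 2024). Empirical truncation appears in Liu et al. (2020) and Yin and Wang (2021). Jin et al. (2022) optimize pessimistically over a policy class in contextual bandits with known propensities.

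Logarithmic savings are familiar from estimating the unseen (Good and Toulmin, 1956; Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2019). The closest works concern one-step *evaluation*. Ma et al. (2022) use Chebyshev polynomials for bandits. For treatment effects with $d$ strata, Zeng et al. (2024) prove a lower bound of $d/(n\ln n)$, which Tan and Syrgkanis (2026) attain. These guarantees assume that the evaluated policy is covered. Optimization under single-policy coverage also requires that no uncovered policy be overrated.

We borrow signed extrapolation, random smoothing and moment matching from that literature. Replaying logged transitions without replacement follows Fonteneau et al. (2010) and Mandel et al. (2016). Our weights come from a rational analogue of the Fejér–Korovkin kernel, and our rationing rule is a token bucket. The revisit lower bound combines secret sharing (Shamir, 1979) with incomplete polynomials (Lorentz, 1977).

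## 3 Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**Environment and data.** The state and action spaces $\mathcal S,\mathcal A$ are finite, and rewards lie in $[0,1]$. The initial distribution $p_0$ and the discount $\gamma$ are known, and $H=1/(1-\gamma)$. A policy may depend on past states, actions and rewards. It is *stationary* if it uses only the current state. Its value is $J(\pi)=(1-\gamma)\mathbb E^\pi\sum_t\gamma^tr_t$.

The dataset has $n$ independent records $(z,r,s')$. The pair $z=(s,a)$ is drawn from an unknown distribution $\mu$, written $\mu\beta$ by Miyaguchi (2024), and $(r,s')$ is drawn from the environment. Let $\mathcal Z=\operatorname{supp}\mu$.

**Worst-case value.** Theorem 4.1 of Miyaguchi (2024) identifies $\tilde J(\pi)$ with the value in the environment where pairs outside $\mathcal Z$ pay zero and lead to a zero-reward absorbing state. We take this as the definition. Then $\tilde J(\pi)\le J(\pi)$, with equality if $\pi$ never leaves $\mathcal Z$.

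**Episodes.** An *episode* runs $\pi$ from $p_0$. On choosing a pair outside $\mathcal Z$, it ends with return $Y=0$. On choosing $z\in\mathcal Z$, it draws $(r,s')$, ends with $Y=r$ with probability $1-\gamma$, and otherwise continues from $s'$. Let $m_z$ count its visits to $z\in\mathcal Z$. Then
$$\tilde J(\pi)=\mathbb EY,\qquad \tilde f^\pi(z):=\frac{\mathbb Em_z}{H\mu(z)}.$$
For stationary policies, $\tilde f^\pi$ is the truncated action weight function of Miyaguchi (2024).

## 4 Agnostic Worst-Case Offline Reinforcement Learning

For a pair with $\mathbb Em_z>0$, define the *revisit factor*
$$\varrho_z=\frac{\mathbb E[m_z(m_z+1)]}{2\,\mathbb Em_z}.$$
The quantity $m_z(m_z+1)/2$ sums, over the visits to $z$, the number of visits from that one onward. Hence $1\le\varrho_z\le H$. For a stationary policy, $\varrho_z$ is the expected number of visits to $z$ starting from $z$.

**Definition 4.1** (Covered policy). *A policy is $(C,N,\varrho)$-covered if $\tilde f^\pi\le C$ on $\mathcal Z$, at most $N$ pairs of $\mathcal Z$ have $\mathbb Em_z>0$, and all but at most $\sqrt N$ of these have $\varrho_z\le\varrho$.*

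We take $C,N,\varrho\ge1$. A covered policy may leave the support. Indeed, every policy is covered for some finite $C$ with $N=|\mathcal S||\mathcal A|$ and $\varrho=H$. The exceptional pairs accommodate terminal states, so episodic tasks with time-indexed states have $\varrho=1$.

**Problem 4.1.** *Given the dataset, a finite class $\Pi$ and numbers $C,N$, find $\hat\pi$ with $\tilde J(\pi)-\mathbb E\tilde J(\hat\pi)\le\epsilon$ for every $(C,N,\varrho)$-covered $\pi\in\Pi$.*

Nothing is assumed about the other members of $\Pi$. We will show that the optimal error is $\min\{1,\varepsilon_n\}$ up to constants, where $\kappa=\ln(e|\Pi|)$ and
$$\varepsilon_n=\sqrt{\frac{CH\kappa}{n}}+\frac{CHN}{n}\min\Big\{1,\frac{\varrho}{\ell}\Big\},\qquad \ell=\ln(e+N/\kappa).\tag{1}$$

## 5 Pessimistic Extrapolation

Suppose that a path needs one record from each of several pairs, whose counts are independent Poisson variables with means $\lambda y_i$. It can be completed with probability $\prod_i(1-e^{-\lambda y_i})$. Discarding data realizes any $\lambda\le1$, and we want to extrapolate to $\lambda\approx\ell$.

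There are two obstacles. Each factor has modulus up to 2 at imaginary $\lambda$, so error bounds grow exponentially with the path length. Also, signed weights can overshoot and overrate an uncovered policy.

### 5.1 Random Deadlines

We remove the first obstacle by using only a random fraction $U$ of the data at each step. Let $U$ have density $3(1-u)^2$ on $[0,1]$, and put $\Phi(y)=1-\mathbb Ee^{-yU}$. This function is entire and bounded on $\operatorname{Re}y\ge0$. For $y>0$, it satisfies $0\le1-\Phi(y)\le3/y$.

**Lemma 5.1.** *For real $t\ne0$, we have $|\Phi(it)|\le1$ and $|1-\Phi(it)|\le6/|t|$.*

The proof is in Appendix A.1.

### 5.2 Weights That Never Overshoot

**Lemma 5.2.** *Let $L\ge2$ be an integer, and let $\lambda_j=(L+j)/(2L)$ for $1\le j\le L$. There are explicit reals $\alpha_j$ with $\sum_j\alpha_j=1$ and $\sum_j|\alpha_j|\le e^{4L}$ such that, for every finite list of numbers $y_i>0$,*
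$$0\le1-\sum_j\alpha_j\prod_i\Phi(\lambda_jy_i)\lesssim\frac1L\sum_i\frac1{y_i}.$$

*Proof (sketch).* We choose signed weights whose combination of Poisson kernels is a probability density of width $1/L$. The weighted sum is then an average of boundary values, which Lemma 5.1 controls. See Appendix A.2. □

## 6 Extrapolated Replay

### 6.1 The Method

Given $C,N,\kappa\ge1$, set
$$b=\frac{2CH}{n},\quad k=\Big\lceil\frac1{4b}\Big\rceil,\quad L=2+\Big\lfloor\frac{\ln(1+N/\kappa)}9\Big\rfloor,\quad \eta=\min\{\sqrt{\kappa b},\,L^{-2}e^{-8L}\}.$$
The certificate $\hat J(\pi)$ is computed in four steps.

1. **Timelines.** Draw $n'\sim\mathrm{Poisson}(n/2)$, and return 0 if $n'>n$. Otherwise, give the first $n'$ records independent uniform time stamps in $[0,1]$. Each pair $z$ has a timeline holding its records, and a pointer $t_z=0$.

2. **Replay.** For $i=0,\dots,k-1$, fix the allowances
$$w_z=\tfrac12\big(\tfrac12+2bi-t_z\big)$$
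and simulate an episode of $\pi$. At each visit to $z$, advance $t_z$ to the next record and use its $(r,s')$. The distance moved is the *wait* of that visit. If the episode's total advance at some $z$ reaches $w_z$, stop the pointer there, abandon the episode, and set $X_i=0$.

3. **Score.** Suppose that the episode finishes with return $Y$ and counts $m_z$. For each visit $v$ to a pair $z$ with $m_z\le L$, let $e_v$ be its wait and draw an independent copy $U_v$ of $U$. With $\max\emptyset=0$, set
$$\tau=\max_v\frac{m_ze_v}{w_zU_v},\qquad X_i=Y\sum_j\alpha_j\mathbf 1\{\tau\le\lambda_j\}.$$

4. **Output.** Return $\hat J(\pi)=\max\{0,J_0\}$, where
$$J_0=\frac1k\sum_i(X_i-\eta X_i^2)-\frac{\kappa}{\eta k}.$$

Allowances stay positive. Pointers stay in $[0,1]$ because $2b(k-1)<1/2$. The method uses neither $\mu$ nor $\varrho$.

### 6.2 Validity and Suboptimality

**Theorem 6.1.** *For every environment, data distribution, policy $\pi$ and $u\ge0$,*
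$$\Pr\Big(\hat J(\pi)>\tilde J(\pi)+\frac{u}{\eta k}\Big)\le e^{-\kappa-u}.\tag{2}$$
*If $\pi$ is $(C,N,\varrho)$-covered, then also $\mathbb E(\tilde J(\pi)-\hat J(\pi))_+\lesssim\varepsilon_n$.*

*Proof (sketch).* By Lemma 5.2, each score has conditional mean at most $\tilde J(\pi)$, which gives (2). The bias is bounded linearly in the reciprocal allowances. For a covered policy these reciprocals are supermartingales, so the last episode obeys the same bound as the first. See Appendix B.1. □

**Corollary 6.1.** *Let $\kappa=\ln(e|\Pi|)$ and $\hat\pi\in\operatorname{argmax}_{\Pi}\hat J$. Then $\tilde J(\pi)-\mathbb E\tilde J(\hat\pi)\lesssim\varepsilon_n$ for every $(C,N,\varrho)$-covered $\pi\in\Pi$.*

The proof is in Appendix B.2. If $\Pi$ contains a worst-case optimal policy, this solves the problem of Miyaguchi (2024) using that policy's coefficient alone. If the comparator never leaves the support, the bound also holds for $J(\pi)-\mathbb EJ(\hat\pi)$.

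### 6.3 The Optimal Sample Complexity

**Theorem 6.2.** *Let $\gamma\ge1/2$, $C\ge4$, $1\le\varrho\le H$ and $n\ge1$, and let $1\le d\le N/12$ be an integer. There are spaces with $|\mathcal S||\mathcal A|\le N$, a distribution $p_0$, and a class $\Pi$ of $2^d$ policies with the following property. For every learner, even one that outputs policies outside $\Pi$, some environment and data distribution make every member of $\Pi$ $(C,N,\varrho)$-covered and give*
$$\max_{\pi\in\Pi}\tilde J(\pi)-\mathbb E\tilde J(\hat\pi)\gtrsim\min\{1,\varepsilon_n\}.$$
*For $\varrho=1$, the class can be taken stationary, and the bound from the second term of (1) holds even when the environment is known.*

*Proof (sketch).* Each state has one correct action, and each block of states has a hidden bit that helps to predict it. Unequal sampling rates conceal this bit. To exploit revisits, we split a clue at each state into secret shares, $m$ of which are needed to read it. A policy can collect them by returning $m$ times. Offline, the bit stays concealed up to about $m^2/\ell$ records per state, or $m/\ell$ per visit. See Appendices B.3 and B.4. □

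Combining the two bounds gives the answer.

**Corollary 6.2.** *In the range of Theorem 6.2, and for $\epsilon$ below a universal constant, the minimax sample complexity of Problem 4.1 over classes of a given size is*
$$\Theta\left(\frac{CH\kappa}{\epsilon^2}+\frac{CHN}{\epsilon}\min\Big\{1,\frac\varrho\ell\Big\}\right).$$

Three consequences follow.

- The size of the support multiplies $\epsilon^{-1}$, and only $\ln|\Pi|$ multiplies $\epsilon^{-2}$.
- For fixed $C,\gamma,\epsilon$, a sample of size $o(N)$ suffices exactly when $\ln|\Pi|=o(N)$. This holds for stationary classes too. With so few records and $p_0$ uniform on $\Omega(N)$ states, empirical truncation assigns value $o(1)$ to every policy.
- With unrestricted revisits ($\varrho=H$), the second term is $CH^2N/(\epsilon\ell)$ for $H\le\ell$ and $CHN/\epsilon$ beyond. Without revisits, the full logarithmic saving survives at every horizon.

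## 7 Conclusion

A learner need not see most of the support in order to optimize the worst-case value over a policy class. We have determined how much data it does need.

The lower bound for growing $\varrho$ uses policies with memory. For stationary classes, our bounds match when $\gamma$ is fixed or $\varrho$ is bounded, and otherwise leave a factor of at most $\min\{\varrho,\ell\}$ in the second term. In addition, the suboptimality guarantee is in expectation, and the method enumerates $\Pi$ and takes $C,N$ as inputs. Incorrect inputs never invalidate (2).

## References

Fonteneau, Murphy, Wehenkel and Ernst (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.

Foster, Krishnamurthy, Simchi-Levi and Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.

Good and Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*.

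Jia, Rakhlin, Sekhari and Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

Jin, Ren, Yang and Wang (2022). Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.

Li, Shi, Chen, Chi and Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. arXiv:2204.05275.

Liu, Snyder and Wei (2026). On the complexity of offline reinforcement learning with Q\*-approximation and partial coverage. arXiv:2602.12107.

Liu, Swaminathan, Agarwal and Brunskill (2020). Provably good batch off-policy reinforcement learning without great exploration. *NeurIPS*.

Lorentz (1977). Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*.

Ma, Zhu, Jiao and Wainwright (2022). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

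Mandel, Liu, Brunskill and Popović (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.

Miyaguchi (2024). Worst-case offline reinforcement learning with arbitrary data support. *NeurIPS*.

Orlitsky, Suresh and Wu (2016). Optimal prediction of the number of unseen species. *PNAS*.

Rashidinejad, Zhu, Ma, Jiao and Russell (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. arXiv:2103.12021.

Shamir (1979). How to share a secret. *Communications of the ACM*.

Tan and Syrgkanis (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Valiant and Valiant (2011). Estimating the unseen. *STOC*.

Wu and Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.

Yin and Wang (2021). Towards instance-optimal offline reinforcement learning with pessimism. *NeurIPS*.

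Zeng, Balakrishnan, Han and Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## A Proofs of Section 5

### A.1 Proof of Lemma 5.1

Let $\varphi=1-\Phi$. Integration by parts gives
$$y\varphi(y)=3-\int_0^16(1-u)e^{-yu}\,du,$$
so $|\varphi(it)|\le6/|t|$. Evaluating the integral,
$$t^3\varphi(it)=6(t-\sin t)-3i(t^2-2+2\cos t).$$
Since $1-|\Phi|^2=2\operatorname{Re}\varphi-|\varphi|^2$, we obtain
$$t^6(1-|\Phi(it)|^2)=3\big[t^4-4t^3\sin t-12t^2\cos t+24t\sin t-24(1-\cos t)\big].$$
The bracket vanishes at 0 and has derivative $4t^3(1-\cos t)$. It is therefore nonnegative. □

### A.2 Proof of Lemma 5.2

In this proof, $\pi$ is the circle constant.

**The kernel.** Put $\vartheta(t)=\sum_j\arctan(\lambda_jt)$, and define $t_0$ by $\vartheta(t_0)=\pi/2$. We have $0<\vartheta'\le L$, and $\vartheta(t)\ge L\arctan(t/2)$ for $t\ge0$. Hence
$$\frac{\pi}{2L}\le t_0\le2\tan\frac{\pi}{2L}\le\frac4L.$$
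Define the even probability density
$$W(t)=\frac1Z\,\frac{\cos^2\vartheta(t)}{(1-t^2/t_0^2)^2}.$$
Its normalizer satisfies $Z\ge\int_{-1/L}^{1/L}\cos^2(Lt)\,dt\ge1/L$. For $t=ut_0\ge0$, we have $|\cos\vartheta(t)|\le\min\{1,4|1-u|\}$. Thus
$$\int|t|W(t)\,dt\le\frac{2t_0^2}{Z}\left[\int_0^2\frac{16u\,du}{(1+u)^2}+\int_2^\infty\frac{u\,du}{(u^2-1)^2}\right]\lesssim\frac1L.\tag{3}$$

**The weights.** Let
$$P(t)=\tfrac12\Big[\prod_j(1+i\lambda_jt)+\prod_j(1-i\lambda_jt)\Big].$$
Then $\cos^2\vartheta=P^2/\prod_j(1+\lambda_j^2t^2)$. The polynomial $P$ is even, has degree at most $L$, and vanishes at $\pm t_0$. So $W$ is a proper rational function of $t^2$ with simple poles at $-\lambda_j^{-2}$. Partial fractions give
$$W(t)=\sum_j\frac{\alpha_j\lambda_j}{\pi(1+\lambda_j^2t^2)},\qquad
\alpha_j=\frac{\pi}{Z\lambda_j(1+(\lambda_jt_0)^{-2})^2}\prod_{l\ne j}\frac{\lambda_j+\lambda_l}{\lambda_j-\lambda_l}.$$
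Integrating shows that $\sum_j\alpha_j=1$. Moreover,
$$\sum_j|\alpha_j|\le\sum_j\frac{2\pi L(4L)^{L-1}}{(j-1)!\,(L-j)!}=\frac{2\pi L(8L)^{L-1}}{(L-1)!}\le L(8e)^L\le e^{4L}.$$

**The inequality.** The function $G(w)=\prod_i\Phi(y_i/w)$ is bounded and analytic on $\operatorname{Re}w>0$. It is continuous up to the boundary except at 0. The Poisson formula at the points $1/\lambda_j$ yields
$$\sum_j\alpha_j\prod_i\Phi(\lambda_jy_i)=\int G(it)W(t)\,dt.$$
By Lemma 5.1, $|G(it)|\le1$, so this real number is at most 1. Telescoping the product gives $|1-G(it)|\le6|t|\sum_i1/y_i$, and (3) finishes the proof. □

## B Proofs of Section 6

### B.1 Proof of Theorem 6.1

We analyze $J_0$ with an unlimited supply of records, so that step 1 never fails. The timelines are then independent marked Poisson processes with rates $x_z=n\mu(z)/2$. Write $\tilde J=\tilde J(\pi)$. The actual output satisfies
$$\hat J-\tilde J\le(J_0-\tilde J)_+,\qquad(\tilde J-\hat J)_+\le(\tilde J-J_0)_++\mathbf 1\{n'>n\}.\tag{4}$$
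Chebyshev's inequality gives $\Pr(n'>n)\le2/n$.

Let $\mathcal F_i$ contain everything revealed by the episodes before $i$, and put $y_z=x_zw_z$ at episode $i$. Sums below run over $z\in\mathcal Z$ with $\mathbb Em_z>0$. Moments of $m_z$ refer to the episodes of Section 3.

**Lemma B.1.** *For every policy,*
$$0\le\tilde J-\mathbb E[X_i\mid\mathcal F_i]\lesssim\sum_z\frac{\mathbb Em_z}{y_z}\min\Big\{1,\frac{\varrho_z}{L}\Big\},$$
$$\mathbb E[X_i^2\mid\mathcal F_i]\le1+6Le^{8L}\sum_z\frac{\mathbb Em_z}{y_z}.$$

*Proof.* Each pointer move stops at the next arrival or at a distance fixed beforehand. By memorylessness, the timelines beyond the pointers remain independent Poisson processes, independent of what has been seen.

Given $\mathcal F_i$, we may therefore generate the replay in two stages. First draw a true episode. Then draw an independent $\mathrm{Exp}(x_z)$ wait for each visit. The replay is abandoned exactly when the episode leaves $\mathcal Z$ or the waits at some pair total at least $w_z$.

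If the episode leaves $\mathcal Z$, then $X_i=Y=0$. Condition now on an episode that stays inside. For $\lambda\le1$, the event $\tau\le\lambda$ almost surely keeps every pair with $m_z\le L$ within its allowance. Hence
$$\Pr(\text{finish},\ \tau\le\lambda)=qF(\lambda),\qquad F(\lambda)=\prod_{1\le m_z\le L}\Phi(\lambda y_z/m_z)^{m_z},$$
where $q$ is the probability that all pairs with $m_z>L$ stay within their allowances. Markov's inequality gives $1-q\le\sum_{m_z>L}m_z/y_z$.

The conditional mean of $X_i$ is $Y\psi$, where $\psi=q\sum_j\alpha_jF(\lambda_j)$. By Lemma 5.2,
$$0\le1-\psi=(1-q)+q\Big(1-\sum_j\alpha_jF(\lambda_j)\Big)\lesssim\sum_z\frac{m_z}{y_z}\min\Big\{1,\frac{m_z}L\Big\}.$$
Multiply by $Y\in[0,1]$, average over the episode, and use $\mathbb Em_z^2\le2\varrho_z\mathbb Em_z$. This proves the first claim.

For the second, $|X_i|\le e^{4L}$ always, and $X_i\in\{0,Y\}$ when $\tau\le1/2$. Given the episode,
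$$\Pr(\tau>1/2)=1-F(1/2)\le\sum_{m_z\le L}\frac{6m_z^2}{y_z}\le6L\sum_z\frac{m_z}{y_z}.\qquad\square$$

**Lemma B.2.** *If $\tilde f^\pi(z)\le C$, then $\mathbb E[1/w_z]\le4$ at every episode.*

*Proof.* Put $\sigma=2w_z$, and let $A$ be the episode's advance at $z$. Then $A\le\sigma/2$. The two-stage description above gives $\mathbb E[A\mid\mathcal F_i]\le\mathbb Em_z/x_z\le b$.

The next value of $\sigma$ is $\sigma'=\sigma+2b-A$. Since $1/(1-u)\le1+2u$ on $[0,1/2]$,
$$\mathbb E\Big[\frac1{\sigma'}\Bigm|\mathcal F_i\Big]\le\frac1{\sigma+2b}\Big(1+\frac{2b}{\sigma+2b}\Big)\le\frac1\sigma.$$
Initially $\sigma=1/2$, which gives the claim. □

**Validity.** We have $|\eta X_i|\le1/2$, and $e^{x-x^2}\le1+x$ for $x\ge-1/2$. By Lemma B.1,
$$\mathbb E\big[e^{\eta X_i-\eta^2X_i^2}\mid\mathcal F_i\big]\le1+\eta\tilde J\le e^{\eta\tilde J}.$$
Iterating gives $\mathbb Ee^{\eta k(J_0-\tilde J)}\le e^{-\kappa}$. Markov's inequality and (4) prove (2). Integrating the tail also gives
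$$\mathbb E(J_0-\tilde J)_+\le\frac{e^{-\kappa}}{\eta k}.\tag{5}$$

**Accuracy.** Let $\pi$ be covered. Since $\hat J\ge0$, we may assume $\varepsilon_n\le1$, and so $\kappa b\le2$. Lemma B.2 bounds the expectation of each $\mathbb Em_z/y_z$ by $4b$. Lemma B.1 then gives
$$\mathbb E(\tilde J-J_0)\lesssim bN\min\{1,\varrho/L\}+b\sqrt N+\eta(1+Le^{8L}bN)+\frac{\kappa}{\eta k}.$$
We have $L\asymp\ell\lesssim\sqrt N$, and the third term is at most $\sqrt{\kappa b}+bN/L$. So the first three terms are $O(\varepsilon_n)$.

Finally, $L^2e^{8L}\lesssim e^{9L}/L\lesssim(1+N/\kappa)/L$. Therefore
$$\frac\kappa{\eta k}\le4\sqrt{\kappa b}+4\kappa bL^2e^{8L}\lesssim\sqrt{\kappa b}+\frac{bN}L\lesssim\varepsilon_n.\tag{6}$$
Now use $(\tilde J-J_0)_+=(\tilde J-J_0)+(J_0-\tilde J)_+$ with (4), (5) and (6). □

### B.2 Proof of Corollary 6.1

We may assume $\varepsilon_n\le1$. Since $\hat J(\hat\pi)\ge\hat J(\pi)$,
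$$\tilde J(\pi)-\tilde J(\hat\pi)\le(\tilde J(\pi)-\hat J(\pi))_++\sum_{\pi'\in\Pi}(\hat J(\pi')-\tilde J(\pi'))_+.$$
Theorem 6.1 bounds the mean of the first term. By (4), (5) and (6), the sum has mean at most $|\Pi|e^{-\kappa}/(\eta k)\lesssim\varepsilon_n$. No independence between policies is used, so they can share the dataset. □

### B.3 Sampling Rates That Conceal a Bit

Fix $\Lambda=2^{11}e^8$ and $c=1/(32\Lambda)$. Write $\operatorname{poi}(j;x)=e^{-x}x^j/j!$.

**Lemma B.3.** *Let $1\le m\le D$ be integers, and let $a=cm^2/D$. There is a random pair $(V,\xi)\in[1,\infty)\times\{0,1\}$ with $\mathbb EV\le8$, $\Pr(\xi=0)\ge9/16$, and*
$$\sum_{j\ge m}\big|\mathbb E[(-1)^\xi\operatorname{poi}(j;aV)]\big|\le4^{-D}.$$

*Proof.* Put $B=\Lambda D^2/m^2$. We claim that every $S\in\operatorname{span}\{y^{m-1},\dots,y^{D-1}\}$ satisfies
$$\sup_{y\in[1,B]}|S(y)-1/y|\ge1/8.$$
Suppose not. Then $|S|\le2$ on $[1,B]$, and $S(1)-S(2)>1/4$.

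For complex $|y|\le\Lambda$, write $1-2(y-1)/(B-1)=\cosh\zeta$. Then
$$\tfrac12(\operatorname{Re}\zeta)^2\le2|\sinh(\zeta/2)|^2=|\cosh\zeta-1|\le8m^2/D^2.$$
Bernstein's growth lemma states that a polynomial of degree at most $D$, bounded by 1 on $[-1,1]$, is bounded by $e^{D|\operatorname{Re}\zeta|}$ at $\cosh\zeta$. So $|S|\le2e^{4m}$ on the disc $|y|\le\Lambda$.

The polynomial $S-S(0)$ vanishes at 0 to order at least $\max\{1,m-1\}\ge m/2$. The Schwarz lemma gives
$$|S(1)-S(2)|\le8e^{4m}(2/\Lambda)^{m/2}\le1/4,$$
a contradiction. This proves the claim.

By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ on $[1,B]$ of total variation 1 annihilates the span and has $\int y^{-1}d\nu\ge1/8$. The total variation of $y^{-1}\nu$ lies in $[1/8,1]$. Normalize it to obtain $\nu'$. Draw $V\sim|\nu'|$, and let $(-1)^\xi$ be the sign of $\nu'$ at $V$. Then
$$\mathbb EV\le8,\qquad\mathbb E(-1)^\xi\ge1/8,\qquad\mathbb E[(-1)^\xi V^l]=0\quad(m\le l\le D).$$

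Finally, $\operatorname{poi}(j;x)=\sum_{l\ge j}(-1)^{l-j}\binom ljx^l/l!$ and $aB=D/32$. The sum in the lemma is therefore at most
$$\sum_{l>D}\frac{(2aB)^l}{l!}\le\sum_{l>D}(e/16)^l\le4^{-D}.\qquad\square$$

### B.4 Proof of Theorem 6.2

We treat the two terms of (1) separately and use the construction for the larger one.

Each construction has $d$ blocks of $K$ *test states*, and absorbing states $g$ and $o$ with rewards 1 and 0. The actions are $\{0,1,\star\}$. Test states pay zero unless stated otherwise. The distribution $p_0$ spreads mass $p$ uniformly over the test states and puts the rest on $o$, so all values lie in $[0,p]$.

A hidden vector $\theta$ is uniform on $\{0,1\}^d$. The class is $\Pi=\{\pi_{\theta'}:\theta'\in\{0,1\}^d\}$, so $\kappa\asymp d$. Its members play 0 at $g$ and $o$. The pairs $(g,0)$ and $(o,0)$ are the only exceptions needed in Definition 4.1.

**The first term.** Take $K=p=1$ and $\Delta=c\min\{1,\sqrt{CHd/n}\}$. In block $i$, action $\theta_i$ leads to $g$ with probability $1/2+\Delta$, and action $1-\theta_i$ does so with probability $1/2-\Delta$. All other transitions from test states lead to $o$. The policy $\pi_{\theta'}$ plays $\theta'_i$.

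Give each of these $2d$ pairs mass $1/(CHd)$, and split the remaining mass equally between $(g,0)$ and $(o,0)$. Every member of $\Pi$ is then stationary and $(C,N,1)$-covered.

Flipping $\theta_i$ changes the data law by KL divergence at most $44n\Delta^2/(CHd)\le1/2$. By Pinsker's inequality, the learner's action in block $i$ differs from $\theta_i$ with probability at least $1/4$. Each such error costs at least $2\gamma\Delta$ from that state. The average suboptimality is thus at least $\Delta/4$.

**Parameters for the second term.** Put $K=\lfloor N/(6d)\rfloor$ and $D=\lceil\log_2(K/c)\rceil$. Then $3(dK+2)\le N$, $dK\asymp N$ and $D\asymp\ell$.

If $\varrho<1/c$, use Construction I below with $m=1$. Otherwise, use Construction II with $m=\min\{\lfloor c\varrho\rfloor,D\}$. In both cases $m\le H$ and $m/D\asymp\min\{1,\varrho/\ell\}$.

Put $M=CHdKm/D$, so that $M\gtrsim1$. We must prove a lower bound of order $\min\{1,M/n\}$. A learner can discard records, so we may assume $n\ge\max\{M,1/c\}$. Set
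$$a=\frac{cm^2}{D},\qquad p=\frac{cM}{4n}.$$
Each test state $s$ receives an independent copy $(V_s,\xi_s)$ from Lemma B.3. We specify intensities $x_z$ and let $\mu=x/\|x\|_1$. Always $x_{(g,0)}=x_{(o,0)}=n$, and unspecified intensities are zero. Below, $i$ is the block of $s$, and $\oplus$ is addition modulo 2.

**Construction I: a known environment.** Every action at a test state leads to $g$. Put $h_s=u_s=\xi_s\oplus\theta_i$ and $x_{(s,h_s)}=aV_s$. Thus $h_s$ is the only supported action at $s$. The stationary policy $\pi_{\theta'}$ plays $\theta'_i$. Averaged over the prior, $\tilde J(\pi_\theta)\ge9p\gamma/16$.

**Construction II: revisits.** Draw independent uniform bits $h_s$, and put $u_s=h_s\oplus\xi_s\oplus\theta_i$. Fix a prime $q\ge m^2/c$. Let $P_s$ be a polynomial over $\mathbb F_q$ of degree at most $m-1$. Its coefficient of degree $m-1$ is $u_s$, and its other coefficients are independent and uniform. The actions at $s$ are as follows.

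- Action $\star$ stays at $s$. Its reward encodes a share $(t,P_s(t))$, with $t$ uniform, through a fixed injection $\mathbb F_q^2\to[0,c]$. Its intensity is $aV_s$.
- Action $e\in\{0,1\}$ leads to $g$ if $e=h_s$ and to $o$ otherwise. Its intensity is $a/m\le c$.

The policy $\pi_{\theta'}$ plays $\star$ exactly $m$ times. If the points $t$ are distinct, it recovers $u_s$ by interpolation and plays $u_s\oplus\theta'_i$. Otherwise it plays 0.

The points are distinct with probability at least $1-c$, and $\gamma^m\ge1-m/H\ge1-c$. Also, $u_s\oplus\theta_i=h_s$ whenever $\xi_s=0$. So in both constructions,
$$\mathbb E\tilde J(\pi_\theta)\ge p\gamma(9/16-2c).\tag{7}$$

**The data conceal $\theta_i$.** Suppose first that each pair $z$ has an independent $\mathrm{Poisson}(x_z)$ number of records. Consider one test state. In Construction II, condition on $h_s$, which fixes the law of the records of actions 0 and 1.

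Let $Q_j^u$ be the law of $j$ records from the pair with intensity $aV_s$, given $u_s=u$. On count $j$, the data laws under $\theta_i=0$ and $\theta_i=1$ differ by
$$\pm\,\mathbb E[(-1)^\xi\operatorname{poi}(j;aV)]\,(Q_j^0-Q_j^1).$$
For $j<m$, we have $Q_j^0=Q_j^1$. This is trivial in Construction I. In Construction II, the values of $P_s$ at fewer than $m$ distinct points are independent and uniform for either $u$.

Lemma B.3 thus bounds the total variation distance at one state by $4^{-D}$. States are independent given $\theta$, so the distance for a block is at most $K4^{-D}\le c$. Other blocks are independent of $\theta_i$.

**The learner cannot guess $h_s$.** Fix a starting state $s$. To earn worst-case reward at $g$, the learner must leave $s$ by action $h_s$. Delete the records of $(s,0)$ and $(s,1)$. This changes the data with probability at most $8c$.

Now reveal $\xi_s$, and in Construction II reveal $P_s$ too. The latter lets the learner simulate any number of $\star$ steps. The revealed variables and the remaining records at $s$ are jointly independent of $\theta$ and of the other states. In Construction II, this holds because $h_s$ is uniform.

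Given the revealed variables, guessing $h_s$ is equivalent to guessing $\theta_i$. The learner therefore succeeds with probability at most $1/2+c/2+8c$. Rewards from $\star$ add at most $pc\le2p\gamma c$ to its value. Hence
$$\mathbb E\tilde J(\hat\pi)\le p\gamma(1/2+11c).\tag{8}$$

**Coverage and fixed sample size.** Let $\mathcal G$ be the event that the intensities at test states total at most $2n$. Their expected total is at most $10dKa$. By Markov's inequality and $n\ge M$,
$$\Pr(\mathcal G^c)\le\frac{5cm}{CH}\le2c.$$

On $\mathcal G$, we have $\mu\ge x/(4n)$. Our choice of $p$ gives
$$\frac{p}{dK}=\frac{CH}{4n}\cdot\frac am.$$
So every member of $\Pi$ satisfies $\mathbb Em_z\le CHx_z/(4n)$ at each supported test pair. The same inequality holds at $(g,0)$ and $(o,0)$ because $C\ge4$. Test pairs have $\varrho_z\le m\le\varrho$. All members of $\Pi$ are thus covered on $\mathcal G$.

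The Poisson sample has fewer than $n$ records with probability at most $2/n\le2c$. Otherwise, its first $n$ records in random order form a dataset of Section 3. So (8) holds for a fixed-size learner with an extra error of $2cp$. Discarding $\mathcal G^c$ costs at most another $2cp$.

Combining these with (7), some realization in $\mathcal G$ has expected suboptimality at least
$$p\gamma(1/16-13c)-4cp\gtrsim p\asymp M/n.\qquad\square$$
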